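\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\def\A{\mathbb A}
\def\B{\mathbb B}
\def\C{\mathbb C}
\def\D{\mathbb D}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathsf E}
\def\M{\mathsf M}
\def\F{\mathscr F}
\def\la{\lambda}
\def\si{\sigma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{mainassumptions}{Main Assumptions}[section]

\title[Vertex delay problems on infinite networks]{Hautus and Kalman conditions for vertex delay problems on infinite networks}
\author{Claude}
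\date{Autonomous unpublished manuscript}
\keywords{infinite networks, vertex delays, boundary control, Hautus test, Kalman condition, entire functions}

\begin{document}

\begin{abstract}
We study the approximate controllability of transport equations on a finite or infinite directed graph, with delays and finitely many controls in the transmission conditions. The coefficients satisfy uniform bounds, and each vertex has finitely many outgoing edges. We show that the Kalman-type rank condition proposed by El Gantouh, Hadd and Rhandi is neither necessary nor sufficient, and we prove two criteria in its place. The first allows different velocities on different edges and assumes that the controls and the delays involve finitely many edges. It is a Hautus-type test in which every delay counts as an extra input. The test is always necessary. It is sufficient when there is no delay and, more generally, when the density of the uncontrollable frequencies is smaller than the shortest delay. This bound is sharp. The second criterion concerns networks with identical edges, all of which may be delayed. For controls acting on finitely many edges, an infinite network of this kind is approximately controllable if and only if the Kalman condition holds and an integer computed from the transfer function of one edge is nonnegative. Both criteria are applied to air traffic flow models.
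\end{abstract}

\maketitle

\section{Introduction}

Let $\E$ be the set of edges of a finite or countable directed graph. We are interested in the system
\begin{equation*}
\mathsf{(vdp)}\quad
\begin{cases}
\partial_t z_j(t,x)=c_j(x)\partial_x z_j(t,x)+q_j(x)z_j(t,x), & t>0,\\[1mm]
c_j(1)z_j(t,1)=\displaystyle\sum_{k\in\E}\B_{jk}\big[c_k(0)z_k(t,0)+L_kz_k(t+\cdot,\cdot)\big]+(Ku(t))_j, & t>0,\\[1mm]
z_j(\theta,x)=0, & -r\le\theta\le0,
\end{cases}
\end{equation*}
where $j\in\E$, $x\in(0,1)$ and
\[
L_k\varphi=\int_0^1\int_{[-r,0]}c_k(x)\varphi(\theta,x)\,d\eta_k(\theta)\,dx .
\]
Material travels along the edge $j$ from $x=1$ to $x=0$ with velocity $c_j$, and it is gained or lost at the rate $q_j$. The matrix $\B$ shares the flux arriving at a vertex among the outgoing edges. The measures $\eta_k$ describe the memory of the vertices, and the control $u(t)\in\C^N$ enters through a matrix $K$ with columns in $\ell^1=\ell^1(\E)$. The system is called $X$-approximately controllable if the profiles $z(t,\cdot)$ that it can reach are dense in $X=L^p([0,1],\ell^1)$.

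Flows on infinite networks were studied by Dorn \cite{Do}, and flows with vertex delays in \cite{BDR,BKR}. The controllability theory mostly concerns finite graphs. For equal velocities and no delay, the reachable states are described by a Kalman matrix \cite{EKNS,EK}. For arbitrary velocities and no delay, Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS2} obtained a necessary and sufficient Hautus test, and observed that controllability restricts the topology of the graph. Their work builds on \cite{CFMS1} and on Yamamoto's theory \cite{Ya}. Fueyo \cite{Fu} extended the test of \cite{CFMS1} to finite systems with distributed delays, the target being a whole history segment. These results do not cover infinite graphs. Nor do they characterize the controllability of the profile $z(t,\cdot)$ in the presence of vertex delays, since the profile is then only a part of the state.

Both questions were addressed by El Gantouh, Hadd and Rhandi \cite{EHR}; see also \cite{EH} for neutral networks. Theorem 4.2 of \cite{EHR} asserts that, for $\re\la$ large, $X$-approximate controllability is equivalent to
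\begin{equation}\label{kalman-la}
\overline{\operatorname{span}}\,\{\A_\la^kKv:\ k\ge0,\ v\in\C^N\}=\ell^1 .
\end{equation}
Here, up to a diagonal change of variables, $\A_\la=\B\operatorname{diag}(a_j(\la))$, and $a_j$ is the transfer function of the edge $j$, see \eqref{aj}. Example \ref{ex-counter} shows that both implications fail, already on a half-line without delays. The purpose of this paper is to give correct criteria.

Our first main result, Theorem \ref{thm-hautus}, allows the edges to be different and assumes that the controls and the delays involve finitely many edges. It gives three necessary conditions: accessibility, a rank condition, and a Hautus test in which each delay plays the role of an additional input. These conditions are sufficient when the uncontrollable frequencies have density smaller than the shortest delay, and this bound is sharp. Without delays no density hypothesis is needed. We thus extend the test of \cite{CFMS2} for network flows to infinite graphs with finitely supported $K$ (Corollary \ref{cor-nodelay}).

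Our second main result, Theorem \ref{thm-kalman}, treats networks whose edges all have the same transfer function $a$, so that infinitely many vertices may be delayed. We attach to $a$ an integer $\nu$, which counts the solutions of $a(\la)=w$ in one component of the set $\{|a|<1\}$. If $\nu\ge0$, the Kalman condition for $(\B,K)$ is necessary and sufficient, for every graph and every $K$. If $\nu<0$, no infinite network can be controlled from finitely many edges, although the Kalman condition remains necessary and sufficient on finite networks. Both cases occur with positive delay measures.

The use of supports in convolution algebras and of small solutions goes back to Yamamoto \cite{Ya} and Henry \cite{He}. Level sets of a characteristic function describe the spectrum of infinite chains of identical systems in \cite{PS}. The obstruction for $\nu<0$ resembles the classical behaviour of polynomial expansions on disconnected lemniscates \cite[Chapter III]{Wa}.

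Section \ref{S2} collects the function theory that we need. In Section \ref{S3} we solve $\mathsf{(vdp)}$ and describe the dual problem. The criteria are proved in Section \ref{S4} and applied to air traffic flows in Section \ref{S5}. Two lemmas on the integer $\nu$ are proved in the Appendix.

\subsection{Notation and Terminology}
We fix $1\le p<\infty$ and denote the conjugate exponent by $p'$. The open unit disc is $\D$. Elements of $\ell^1$ are columns, $(e_j)$ is the canonical basis, and elements of $\ell^\infty$ are rows. Functions on $\R_+$ or on a subinterval are extended by zero. We write $f\in L^p_\si$ if $e^{-\si t}f\in L^p(\R_+)$. The Laplace transform of a function or measure $f$ is $\hat f$.

An edge leaves its \emph{tail} ($x=1$) and enters its \emph{head} ($x=0$). The graph need not be connected. Each edge $j$ has a weight $\mathsf w_j$. We set $\B_{jk}=\mathsf w_j$ if the tail of $j$ is the head of $k$, and $\B_{jk}=0$ otherwise. The set of edges $j$ for which the $j$-th row of $K$ is nonzero is denoted by $\supp K$, and $K$ is \emph{finitely supported} if this set is finite. A control acting at one vertex corresponds to a column of $K$ supported on the edges leaving that vertex.

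\section{Background on Laplace transforms and entire functions}\label{S2}

We use three classical theorems. The first is due to Titchmarsh \cite{Ti}, see also \cite{Le}. The case of measures follows from that of integrable functions by regularization.

\begin{theorem}\label{titch}
Let $\mu_1,\mu_2$ be nonzero complex measures on $\R$ with compact support, and let $I_1,I_2$ be the convex hulls of their supports. Then the convex hull of $\supp(\mu_1*\mu_2)$ is $I_1+I_2$. Moreover, the number $n_1(R)$ of zeros of $\hat\mu_1$ in $\{|\la|\le R\}$, counted with multiplicity, satisfies $\pi n_1(R)/R\to|I_1|$ as $R\to\infty$.
\end{theorem}

The second follows from Levinson's completeness theorem, because moving finitely many exponents does not affect completeness \cite[Chapter 3]{Yo}.

\begin{theorem}\label{levinson}
Let $\tau>0$, and let $(\la_k)_{k\in\Z}$ be distinct complex numbers such that $\la_k-2\pi ik/\tau$ has a finite limit as $|k|\to\infty$. Then the functions $e^{-\la_ks}$ span a dense subspace of $L^p(0,\tau)$.
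\end{theorem}

The third is a case of the subharmonic Denjoy--Carleman--Ahlfors theorem \cite[Chapter 8]{Ha}.

\begin{theorem}\label{dca}
Three nonconstant nonnegative subharmonic functions on $\C$ whose pairwise products vanish cannot all be $O(|\la|)$ at infinity.
\end{theorem}

Let $\F$ be the field of meromorphic functions $\hat\mu_1/\hat\mu_2$, where $\mu_1$ and $\mu_2\neq0$ are compactly supported measures. It contains $1/(\la-\la_0)$ for every $\la_0$, since $(1-e^{\la_0-\la})/(\la-\la_0)$ is the transform of $e^{\la_0t}\mathbf 1_{(0,1)}$. Put
\[
\deg(\hat\mu_1/\hat\mu_2)=\max\supp\mu_1-\max\supp\mu_2,\qquad \deg0=-\infty .
\]
By Theorem \ref{titch} this is well defined, and
\[
\deg(FG)=\deg F+\deg G,\qquad \deg(F+G)\le\max(\deg F,\deg G).
\]

\begin{lemma}\label{lem-poles}
Let $h\in L^1_\si$ be nonzero, and assume that $\hat h$ extends to an element of $\F$.
\begin{enumerate}
\item[(a)] The number $n(R)$ of poles of $\hat h$ in $\{|\la|\le R\}$, counted with multiplicity, satisfies $\pi\liminf_{R\to\infty}n(R)/R\ge-\deg\hat h$.
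\item[(b)] If $\hat h$ is entire, then $h$ has compact support and $\deg\hat h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat h=\hat\mu_1/\hat\mu_2$. Then $\mu_1=\mu_2*h$, so $\min\supp\mu_1\ge\min\supp\mu_2$. In the notation of Theorem \ref{titch} this gives $|I_2|-|I_1|\ge-\deg\hat h$. Since $n(R)\ge n_2(R)-n_1(R)$, we obtain (a).

An entire quotient of two functions of exponential type has exponential type, by Lindel\"of's theorem. Also, $\hat h$ is bounded on the line $\re\la=\si$. By the Paley--Wiener--Schwartz theorem, $h$ has compact support. Hence $\deg\hat h=\max\supp h>0$.
\end{proof}

\section{Well-posedness and duality for the vertex delay system}\label{S3}

\subsection{The network equations as a convolution system}
The following conditions are in force in the whole paper.

\begin{mainassumptions}\leavevmode
\begin{itemize}
\item[\bf(A1)] The functions $c_j,q_j$ are real and measurable, and $0<c_*\le c_j(x)\le c^*$, $|q_j(x)|\le q^*$, with constants independent of $j$ and $x$.
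\item[\bf(A2)] Only finitely many edges leave each vertex.
\item[\bf(A3)] The weights are positive, and the weights of the edges with a given tail add up to $1$.
\item[\bf(A4)] The $\eta_j$ are complex measures on $[-r,0]$, without an atom at $0$, whose total variations are bounded uniformly in $j$.
\end{itemize}
\end{mainassumptions}

\begin{remark}
This is the setting of \cite[Theorem 4.2]{EHR}, except that we require a uniform lower bound for $q_j$ and make the uniformity in (A4) explicit. An edge of weight zero can be given a tail of its own without changing $\B$, so the positivity in (A3) is no restriction. The columns of $\B$ are finitely supported, and $\|\B\|\le1$ on $\ell^1$.
\end{remark}

Let $\M=\{j:\eta_j\ne0\}$ be the set of \emph{delayed edges}. We put $r_j=-\min\supp\eta_j>0$ for $j\in\M$, and $r_j=0$ otherwise. Define
\[
\tau_j(x)=\int_x^1\frac{ds}{c_j(s)},\quad \xi_j(x)=\int_x^1\frac{q_j(s)}{c_j(s)}\,ds,\quad \tau_j=\tau_j(0),\quad \alpha_j=\frac{c_j(0)}{c_j(1)}e^{\xi_j(0)} .
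\]
Then $\tau_*:=1/c^*\le\tau_j\le1/c_*$. In terms of the inflow $y_j(t)=c_j(1)z_j(t,1)$, integration along the characteristics gives
\begin{equation}\label{char}
z_j(t,x)=c_j(1)^{-1}e^{\xi_j(x)}\,y_j(t-\tau_j(x)).
\end{equation}
Define $\chi_j>0$ on $[0,\tau_j]$ by $\chi_j(\tau_j(x))=c_j(x)^2e^{\xi_j(x)}/c_j(1)$. The substitution $s=\tau_j(x)$ turns the delay term into $\ell_j*y_j$, where
\[
\ell_j(s)=\int_{[-r,0]}\chi_j(s+\theta)\,d\eta_j(\theta).
\]
These functions are uniformly bounded and supported in $[0,\tau_j+r_j]$. With the measures $\mathsf a_j=\alpha_j\delta_{\tau_j}+\ell_j$, the transmission conditions become
\begin{equation}\label{conv}
y_j=\sum_{k\in\E}\B_{jk}\,\mathsf a_k*y_k+(Ku)_j .
\end{equation}
We take \eqref{char} and \eqref{conv} as the definition of a mild solution. The transfer functions are
\begin{equation}\label{aj}
a_j(\la)=\alpha_je^{-\la\tau_j}+\hat\ell_j(\la),\qquad \A_\la=\B\operatorname{diag}(a_j(\la)).
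\end{equation}
Theorem \ref{titch}, applied to the convolution that defines $\ell_j$, gives
\begin{equation}\label{deg-a}
\deg a_j=\tau_j+r_j .
\end{equation}
We fix $\si_0>0$ such that $\alpha_je^{-\si_0\tau_j}+\|\ell_j\|_\infty/\si_0\le1/2$ for all $j$.

\begin{proposition}
For $u\in L^p(\R_+,\C^N)$, equation \eqref{conv} has a unique solution $y\in\ell^1(\E;L^p_{\si_0})$. We have $z(t,\cdot)\in\ell^1(\E;L^p(0,1))$ for all $t\ge0$, and
\[
\hat y(\la)=(I-\A_\la)^{-1}K\hat u(\la),\qquad \re\la>\si_0 .
\]
\end{proposition}

\begin{proof}
Convolution with $\mathsf a_j$ has norm at most $1/2$ on $L^p_{\si_0}$, and $\|\B\|\le1$. Hence a Neumann series solves \eqref{conv}. The other assertions follow from \eqref{char}, from (A1), and by taking Laplace transforms.
\end{proof}

\subsection{The dual problem}
The inequalities of Minkowski and H\"older give continuous dense embeddings
\begin{equation}\label{embed}
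\ell^1(\E;L^p(0,1))\subset X=L^p([0,1],\ell^1)\subset\ell^1(\E;L^1(0,1)).
\end{equation}

\begin{definition}
Let $\mathscr R=\{z(t,\cdot):t>0,\ u\in L^p(\R_+,\C^N)\}$. The system $\mathsf{(vdp)}$ is $X$-approximately controllable, or \emph{controllable} for short, if $\mathscr R$ is dense in $X$. An \emph{annihilator} is an element of $X'$ that vanishes on $\mathscr R$.
\end{definition}

By time invariance $\mathscr R$ is a linear space. Thus the system is controllable if and only if it has no nonzero annihilator.

By \eqref{char} and the first embedding in \eqref{embed}, we can identify an element of $X'$ with a row $g=(g_j)$ such that
\[
g_j\in L^{p'}(0,\tau_j),\qquad\sup_j\|g_j\|_{p'}<\infty,\qquad \langle g,z(t,\cdot)\rangle=\sum_j(g_j*y_j)(t).
\]
By the second embedding, every row with $g_j\in L^\infty(0,\tau_j)$ and $\sup_j\|g_j\|_\infty<\infty$ belongs to $X'$. Replacing some components of an element of $X'$ by zero gives again an element of $X'$.

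\begin{lemma}\label{lem-dual}
For $g\in X'$ there is a unique row $h\in\ell^\infty(\E;L^1_{\si_0})$ such that
\begin{equation}\label{dual}
h_j-\mathsf a_j*(h\B)_j=g_j,\qquad j\in\E .
\end{equation}
It satisfies $\hat h(\la)=\hat g(\la)(I-\A_\la)^{-1}$ for $\re\la>\si_0$. The functional $g$ is an annihilator if and only if $hK=0$, that is, if and only if $\hat h(\la)K=0$ for all $\la$ with $\re\la$ large.
\end{lemma}

\begin{proof}
Equation \eqref{dual} is again solved by a Neumann series. The function $t\mapsto\sum_j(g_j*y_j)(t)$ is continuous, and its Laplace transform is $\hat g\hat y=\hat hK\hat u$. It vanishes for all $u$ if and only if $\hat hK=0$.
\end{proof}

\begin{remark}
Two further notions are defined in \cite{EHR}. Both require the histories $z(t+\cdot,\cdot)$ to be dense in $L^p([-r,0],X)$, and this never happens. Indeed, by \eqref{char}, $e^{-\xi_j(x)}z_j(t+\theta,x)$ depends on $(\theta,x)$ only through $\theta-\tau_j(x)$, and such functions form a proper closed subspace.
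\end{remark}

\section{Approximate controllability criteria}\label{S4}

\subsection{Necessary conditions and the shape of the graph}
A \emph{hidden mode} at $\la\in\C$ is a nonzero $\phi\in\ell^\infty$ with $\phi\A_\la=\phi$ and $\phi K=0$. We denote by $Z$ the set of all $\la$ at which there is a hidden mode, and we call its elements \emph{uncontrollable frequencies}. Consider the following conditions.
\begin{itemize}
\item[\bf(C1)] Every edge lies on a directed path whose first edge belongs to $\supp K$.
\item[\bf(C2)] If $\phi\in\ell^\infty$, $\phi\B=0$ and $\phi K=0$, then $\phi=0$.
\item[\bf(C3)] No hidden mode $\phi$ satisfies $(\phi\B)_j=0$ for all $j\in\M$.
\end{itemize}
Condition (C3) depends on the delays only through the set $\M$. It is the Hautus test for the network without delays, in which the columns $\B e_j$, $j\in\M$, are added to the inputs. On a finite graph it reads
\[
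\operatorname{rank}\big[\,I-\B\operatorname{diag}(\alpha_je^{-\la\tau_j}),\ K,\ (\B e_j)_{j\in\M}\,\big]=\#\E\qquad\text{for all }\la\in\C .
\]

\begin{proposition}\label{prop-nec}
For arbitrary $K$ and $\M$, controllability implies {\rm(C1)}, {\rm(C2)} and {\rm(C3)}.
\end{proposition}

\begin{proof}
If an edge $j$ violates (C1), the Neumann series for \eqref{conv} gives $y_j=0$ for every control. If $\phi$ violates (C2), then $\phi(I-\A_\la)^{-1}K=\phi K=0$, so $g=\phi\mathbf 1_{(0,\tau_*)}$ is a nonzero annihilator.

Let $\phi$ be a hidden mode at $\la_0$ that violates (C3). Then $(\phi\A_\la)_j=\alpha_je^{-\la\tau_j}(\phi\B)_j=e^{(\la_0-\la)\tau_j}\phi_j$ for all $j$ and $\la$. Put $g_j(s)=\phi_je^{\la_0s}$ on $(0,\tau_j)$. This is a nonzero uniformly bounded row, and $\hat g(\la)=\phi(I-\A_\la)/(\la-\la_0)$. Hence $\hat h=\phi/(\la-\la_0)$, and $g$ is an annihilator.
\end{proof}

\begin{definition}
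A \emph{ray} is a sequence $(j_k)_{k\ge0}$ of distinct edges such that, for every $k$, the head of $j_k$ has $j_k$ as its only incoming edge and $j_{k+1}$ as its only outgoing edge.

A \emph{core} is a finite set $\E_0\supset\supp K$ together with finitely many disjoint rays, possibly none, whose first edges belong to $\E_0$ and whose other edges make up $\E\setminus\E_0$. We denote by $\E_0'$ the set of edges of $\E_0$ that belong to none of these rays.
\end{definition}

Along a ray we have $(\phi\B)_{j_k}=\phi_{j_{k+1}}$ for every row $\phi$. For $j\in\E_0'$, the entry $(\phi\B)_j$ involves only components of $\phi$ indexed by $\E_0$.

\begin{lemma}\label{lem-core}
Let $K$ be finitely supported, and assume {\rm(C1)} and {\rm(C2)}.
\begin{enumerate}
\item[(a)] Every $e_j$ is a finite linear combination of columns of $\B$ and of $K$.
\item[(b)] There is a core, and it can be chosen so that $\E_0'$ contains any given finite set of edges.
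\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise there is a nonzero row $\phi$, possibly unbounded, with $\phi\B=0$ and $\phi K=0$. Take a finite set of vertices containing the tails of the edges of $\supp K$ and the tail of one edge on which $\phi\ne0$. Replace $\phi$ by zero on all edges whose tails are outside this set. Each column of $\B$ is supported on the edges leaving a single vertex. Hence the new row still annihilates $\B$ and $K$, which contradicts (C2).

(b) Let $\mathsf S$ be the finite set of edges that share their tail with an edge of $\supp K$. An edge outside $\mathsf S$ is the only edge leaving its tail. Indeed, if $i\neq i'$ were outside $\mathsf S$ and had the same tail, then $\phi=\mathsf w_{i'}e_i^\top-\mathsf w_ie_{i'}^\top$ would contradict (C2).

Thus each edge $j$ has at most one successor $s(j)$ outside $\mathsf S$. By (C1), $\E$ is the union of the orbits of the edges of $\mathsf S$ under the partially defined map $s$. An infinite orbit has no repetitions, and two infinite orbits are either disjoint or eventually coincide. So $\E$ is the disjoint union of a finite set $\mathsf F$ and finitely many infinite orbits.

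The edges of these orbits have distinct heads, because edges with the same head have the same successor. Remove from each orbit an initial segment so long that the remaining edges avoid $\supp K$ and the given finite set, and that their heads avoid the heads of the edges of $\mathsf F$. What remains of each orbit is a ray, and (b) follows.
\end{proof}

Given a core, let $P(\la)$ be the finite matrix with rows indexed by $\E_0$ whose columns are those of $I-\A_\la$ indexed by $\E_0'$, followed by those of $K$. By a \emph{maximal minor} of $P$ we mean a minor of order $\#\E_0$. It is the Laplace transform of a measure with compact support in $\R_+$.

\begin{lemma}\label{lem-degree}
Let $K$ be finitely supported, assume {\rm(C1)} and {\rm(C2)}, and fix a core. The set $\M$ is arbitrary.
\begin{enumerate}
\item[(a)] The matrix $P$ has a maximal minor that is not identically zero.
\item[(b)] Let $g$ be an annihilator and let $h$ solve \eqref{dual}. Then, for all $j\in\E$,
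\[
\hat h_j\in\F,\qquad\deg\hat h_j\le0,\qquad\deg(\hat h\B)_j\le-r_j .
\]
Moreover, $\Delta\hat h_j$ is entire for every $j\in\E_0$ and every maximal minor $\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=(H_j)_{j\in\E}$ be any row with entries in $\F$ such that
\begin{equation}\label{H}
HK=0,\qquad\deg\big(H_j-a_j(H\B)_j\big)\le\tau_j\quad\text{for all }j.
\end{equation}
By \eqref{deg-a},
\begin{equation}\label{drop}
\deg(H\B)_j\le\max(\deg H_j-\tau_*,0)-r_j .
\end{equation}
Applying this along the rays, we see that $D=\sup_j\deg H_j<\infty$. By Lemma \ref{lem-core}(a) and $HK=0$, each $H_j$ is a finite linear combination of entries of $H\B$. Therefore $D\le\max(D-\tau_*,0)$, which forces $D\le0$. In view of \eqref{drop}, we have shown that \eqref{H} implies
\begin{equation}\label{Hconcl}
\deg H_j\le0,\qquad\deg(H\B)_j\le-r_j\qquad\text{for all }j .
\end{equation}

If (a) fails, there is a nonzero row $H\in\F^{\E_0}$ with $HP=0$. Extend it along the rays by $H_{j_{k+1}}=H_{j_k}/a_{j_k}$. Then $H_j=a_j(H\B)_j$ for all $j$, so $e^{-\la t}H$ satisfies \eqref{H} for every $t>0$. Since $\deg e^{-\la t}=t$, this contradicts \eqref{Hconcl} for large $t$.

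In the situation of (b) we have $(\hat h_j)_{j\in\E_0}P=((\hat g_j)_{j\in\E_0'},0)$. By Cramer's rule, $\Delta\hat h_j$ is the transform of a compactly supported function for $j\in\E_0$. By (a), $\hat h_j\in\F$ for these $j$. The same follows on the rays from
\begin{equation}\label{rayrec}
\hat h_{j_{k+1}}=(\hat h_{j_k}-\hat g_{j_k})/a_{j_k}.
\end{equation}
Finally, $H=\hat h$ satisfies \eqref{H}, hence \eqref{Hconcl}.
\end{proof}

\subsection{A Hautus test}
Let $K$ be finitely supported, let $\M$ be finite, and assume (C1) and (C2). Fix a core with $\M\subset\E_0'$; on a finite graph, $P(\la)=[I-\A_\la,K]$. Let $m(\la)$ be the least order of vanishing at $\la$ of the maximal minors of $P$. The \emph{density of the uncontrollable frequencies} is
\[
\mathfrak d=\pi\liminf_{R\to\infty}\frac1R\sum_{\la\in Z,\ |\la|\le R}m(\la).
\]
It is finite by Lemma \ref{lem-degree}(a) and Theorem \ref{titch}, and it is zero if $Z$ is finite. The following is our first main result.

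\begin{theorem}\label{thm-hautus}
Let $K$ be finitely supported and let $\M$ be finite. If $\mathsf{(vdp)}$ is $X$-approximately controllable, then {\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold. Conversely, if these conditions hold and
\begin{equation}\label{sparse}
\mathfrak d<r_j\qquad\text{for all }j\in\M,
\end{equation}
then $\mathsf{(vdp)}$ is $X$-approximately controllable.
\end{theorem}

\begin{proof}
The first assertion is contained in Proposition \ref{prop-nec}. For the converse, suppose that $g\ne0$ is an annihilator, and let $h\neq0$ solve \eqref{dual}.

The rays of the core carry no delay. For such a ray $(j_k)$ put $T_k=\tau_{j_0}+\dots+\tau_{j_{k-1}}$ and $\Pi_k=\alpha_{j_0}\cdots\alpha_{j_{k-1}}$. Since $g_j$ vanishes beyond $\tau_j$, equation \eqref{dual} gives
\begin{equation}\label{shift}
h_{j_0}(t+T_k)=\Pi_k\,h_{j_k}(t)\qquad\text{for a.e. }t>0 .
\end{equation}
In particular, $h_j\ne0$ for some $j\in\E_0$. By Lemmas \ref{lem-degree}(b) and \ref{lem-poles}(b), this $\hat h_j$ has a pole.

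\emph{Step 1: every pole produces a hidden mode.} Let $\la_0$ be a pole of some component of $\hat h$. The functions $a_{j_k}$ have no zeros, so by \eqref{rayrec} the order of the pole at $\la_0$ is constant along each ray. Hence the largest order $d\ge1$ among all components is attained in $\E_0$, and $d\le m(\la_0)$ by Lemma \ref{lem-degree}(b). Put
\[
\phi_j=\lim_{\la\to\la_0}(\la-\la_0)^d\,\hat h_j(\la).
\]
The functions $\hat g_j$ are entire, and the columns of $\B$ and $K$ are finitely supported. Therefore $\phi\ne0$, $\phi\A_{\la_0}=\phi$ and $\phi K=0$. It remains to show that $\phi$ is bounded along each ray $(j_k)$.

Let $\Delta\not\equiv0$ be a maximal minor, vanishing at $\la_0$ to the order $d'\ge d$. Define $\psi$ by
\[
\hat\psi(\la)=\Delta(\la)/(\la-\la_0)^{d'-d+1}.
\]
The function $\psi$ is the convolution of a compactly supported measure with an exponential monomial on $\R_+$, so it is locally bounded. Its transform is entire, so it has compact support by Lemma \ref{lem-poles}(b).

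Let $\beta=\lim_{\la\to\la_0}\Delta(\la)/(\la-\la_0)^{d'}\ne0$. Then $\hat\psi\hat h_{j_0}-\beta\phi_{j_0}/(\la-\la_0)$ is entire. By Lemma \ref{lem-poles}(b) there is $t_0>\max\supp\psi$ such that
\[
(\psi*h_{j_0})(t)=\beta\phi_{j_0}e^{\la_0t}\qquad\text{for all }t\ge t_0,
\]
both sides being continuous. Take $t=t_0+T_k$. By \eqref{shift}, the left-hand side equals $\Pi_k(\psi*h_{j_k})(t_0)$. On the other hand, $\phi\A_{\la_0}=\phi$ gives $\phi_{j_0}=\Pi_ke^{-\la_0T_k}\phi_{j_k}$. Hence
\[
\beta e^{\la_0t_0}\phi_{j_k}=(\psi*h_{j_k})(t_0).
\]
The right-hand side is bounded in $k$, since $h\in\ell^\infty(\E;L^1_{\si_0})$. Thus $\phi$ is a hidden mode and $\la_0\in Z$.

\emph{Step 2: the delayed edges.} Let $j\in\M$. By Step 1, every pole $\la_0$ of $(\hat h\B)_j$ lies in $Z$ and has order at most $m(\la_0)$. If $(h\B)_j\ne0$, Lemmas \ref{lem-poles}(a) and \ref{lem-degree}(b) give
\[
\mathfrak d\ge-\deg(\hat h\B)_j\ge r_j ,
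\]
which contradicts \eqref{sparse}. So $(h\B)_j=0$ for all $j\in\M$. The hidden mode obtained in Step 1 from any pole of $\hat h$ then satisfies $(\phi\B)_j=0$ for all $j\in\M$. This contradicts (C3).
\end{proof}

Theorem \ref{thm-cycle} below shows that the converse is false if \eqref{sparse} is weakened to $\mathfrak d\le r_j$. When $\M=\emptyset$, condition \eqref{sparse} is void, and we obtain a complete answer.

\begin{corollary}\label{cor-nodelay}
A finite or infinite network without delays and with finitely supported $K$ is $X$-approximately controllable if and only if {\rm(C1)} and {\rm(C2)} hold and $Z=\emptyset$.
\end{corollary}

\begin{example}\label{ex-counter}
Let the graph be a single ray with edges $0,1,2,\dots$. Take $q_j=0$, $\eta_j=0$, and constant velocities $c_0=1/\tau_0$ and $c_k=1$ for $k\ge1$. Let $K=e_0-be_1$ with $b>0$. Conditions (C1) and (C2) hold. A hidden mode must satisfy
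\[
\phi_0=e^{-\la\tau_0}\phi_1=b\phi_1,\qquad \phi_{k+1}=e^\la\phi_k\quad(k\ge1).
\]
So one exists exactly when $e^{-\la\tau_0}=b$ and $\re\la\le0$. By Corollary \ref{cor-nodelay}, the system is controllable if and only if $b<1$.

Now identify $\ell^1$ with the algebra of absolutely convergent power series in $\zeta$, by $e_0\mapsto e^{\la(1-\tau_0)}$ and $e_k\mapsto\zeta^k$ for $k\ge1$. Then $\A_\la$ becomes multiplication by $e^{-\la}\zeta$, and $K$ becomes $e^{\la(1-\tau_0)}-b\zeta$. The polynomial multiples of this function are dense if and only if it has no zero in $\overline\D$. Hence \eqref{kalman-la} holds if and only if $b<e^{(1-\tau_0)\re\la}$.

For $\tau_0=1/2$ and $b=1$, condition \eqref{kalman-la} holds whenever $\re\la>0$, but the system is not controllable; indeed, its total mass stays zero. For $\tau_0=2$ and $b=1/2$, the system is controllable, but \eqref{kalman-la} fails whenever $\re\la\ge\log2$. Thus both implications of \cite[Theorem 4.2]{EHR} fail. Rescaling the rows of $K$ by the numbers $c_j(1)$ does not change the outcome of \eqref{kalman-la} for large $\re\la$. The proof in \cite{EHR} varies the factors $e^{-\la\tau_j(x)}$ independently of $(I-\A_\la)^{-1}K$, although both depend on the same $\la$.
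\end{example}

The next result allows infinitely many delayed edges. We call a ray \emph{controllable} if it is controllable as a network of its own, with one input acting on its first edge.

\begin{proposition}\label{prop-rays}
Let $K$ be finitely supported, assume {\rm(C1)} and {\rm(C2)}, and fix any core. The set $\M$ is arbitrary.
\begin{enumerate}
\item[(a)] If $\mathsf{(vdp)}$ is controllable, then every ray of the core is controllable.
\item[(b)] The converse holds if $P(\la)$ has rank $\#\E_0$ for all $\la\in\C$.
\item[(c)] A ray is controllable if $\eta_j$ vanishes on $(-\tau_j,0]$ for each of its edges $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
The equations \eqref{dual} indexed by a ray $(j_k)$ form a closed system. A functional on the ray is an annihilator for the ray if and only if $h_{j_0}=0$. In that case the extensions of $g$ and $h$ by zero satisfy \eqref{dual} and $hK=0$ on the whole network. This proves (a).

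In case (b), let $g$ be an annihilator. The maximal minors have no common zero, so $\hat h_j$ is entire for $j\in\E_0$. By Lemmas \ref{lem-degree}(b) and \ref{lem-poles}(b), $h=0$ on $\E_0$. Hence $g=0$ on $\E_0'$, and the restriction of $g$ to each ray is an annihilator for that ray. So $g=0$.

In case (c), suppose that $h_{j_k}=0$. Then $g_{j_k}=-\mathsf a_{j_k}*h_{j_{k+1}}$. The left-hand side vanishes after the time $\tau_{j_k}$, and the right-hand side vanishes before it. So both are zero, and $h_{j_{k+1}}=0$ because $a_{j_k}\not\equiv0$. We conclude by induction.
\end{proof}

\subsection{The Kalman condition for identical edges}
We say that the edges are \emph{identical} if they all have the same transfer function
\[
a(\la)=\alpha e^{-\la\tau}+\hat\ell(\la).
\]
This is the case when $c_j$, $q_j$ and $\eta_j$ do not depend on $j$. At any $\la$ with $a(\la)\ne0$, condition \eqref{kalman-la} then becomes
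\begin{equation}\label{kalman}
\overline{\operatorname{span}}\,\{\B^kKv:\ k\ge0,\ v\in\C^N\}=\ell^1 .
\end{equation}
Let $\Omega$ be the connected component of $\{\la\in\C:|a(\la)|<1\}$ that contains the half-plane $\re\la>\si_0$. Put $R_n=(2n+1)\pi/\tau$. The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem-index}
For every real $\si$, the set $\{|a|<1,\ \re\la\ge\si\}\setminus\Omega$ is bounded. Moreover, there is an integer $\nu$ such that, for every $w\in(0,1)$ and all sufficiently large $n$,
\begin{equation}\label{index}
\#\{\la\in\Omega:\ a(\la)=w,\ |\im\la|<R_n\}=2n+1+\nu ,
\end{equation}
where solutions are counted with multiplicity.
\end{lemma}

We call $\nu$ the \emph{index} of $a$. Without delay, $\nu=0$.

\begin{lemma}\label{lem-ray}
If $\nu<0$, a ray of identical edges with transfer function $a$ is not controllable.
\end{lemma}

The following is our second main result.

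\begin{theorem}\label{thm-kalman}
Assume that the edges are identical.
\begin{enumerate}
\item[(i)] If $\mathsf{(vdp)}$ is $X$-approximately controllable, then \eqref{kalman} holds.
\item[(ii)] If $\nu\ge0$ or $\E$ is finite, then \eqref{kalman} implies $X$-approximate controllability. Here $K$ need not be finitely supported.
\item[(iii)] If $\nu<0$, $\E$ is infinite and $K$ is finitely supported, then $\mathsf{(vdp)}$ is not $X$-approximately controllable.
\end{enumerate}
In particular, an infinite network with identical edges and finitely supported $K$ is $X$-approximately controllable if and only if \eqref{kalman} holds and $\nu\ge0$.
\end{theorem}

\begin{proof}
(i) If a nonzero $\phi\in\ell^\infty$ satisfies $\phi\B^kK=0$ for all $k$, then $\phi\mathbf 1_{(0,\tau)}$ is a nonzero annihilator.

(ii) Let first $\E$ be finite. Condition \eqref{kalman} implies (C1) and (C2). It also implies $Z=\emptyset$, since a hidden mode is a left eigenvector of $\B$ that annihilates $K$. So Theorem \ref{thm-hautus} applies with $\mathfrak d=0$.

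Now let $\nu\ge0$, and let $g$ be an annihilator. The function
\[
F(\la,w)=\hat g(\la)(I-w\B)^{-1}K=\sum_{k\ge0}w^k\,\hat g(\la)\B^kK
\]
is holomorphic on $\C\times\D$. By Lemma \ref{lem-dual}, $F(\la,a(\la))=0$ for $\re\la>\si_0$. By analytic continuation this holds on all of $\Omega$.

Fix $w\in(0,1)$ outside the countable set of critical values of $a$. By the Riemann--Lebesgue lemma and Rouch\'e's theorem, for large $|k|$ the equation $a(\la)=w$ has a solution
\[
\la_k=\big(\log(\alpha/w)+2\pi ik\big)/\tau+o(1).
\]
If $n$ is large, the points $\la_k$ with $|k|>n$ are distinct, satisfy $|\im\la_k|>R_n$, and lie in $\Omega$ by Lemma \ref{lem-index}. All solutions are simple and $\nu\ge0$. Hence \eqref{index} provides $2n+1$ further distinct solutions in $\Omega$, which we label $\la_k$, $|k|\le n$.

We have $F(\la_k,w)=0$ for all $k\in\Z$. But $F(\cdot,w)$ is the Laplace transform of $g(\cdot)(I-w\B)^{-1}K\in L^{p'}(0,\tau)^N$. By Theorem \ref{levinson}, $F(\cdot,w)=0$. This holds for uncountably many $w$, so $F=0$. Therefore $\hat g(\la)\B^kK=0$ for all $\la$ and $k$, and \eqref{kalman} gives $g=0$.

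(iii) Suppose that the system is controllable. By Proposition \ref{prop-nec} and Lemma \ref{lem-core} there is a core, and it has at least one ray because $\E$ is infinite. This ray is controllable by Proposition \ref{prop-rays}(a), which contradicts Lemma \ref{lem-ray}.
\end{proof}

The inequality $\nu\ge0$ can often be checked as follows.

\begin{proposition}\label{prop-index}
Suppose that, for some real $\si$, we have $|a(\la)|<1$ for $\re\la\ge\si$ and $e^{\la\tau}a(\la)\notin(-\infty,0]$ for $\re\la=\si$. Then $\nu\ge0$. In particular, $\nu\ge0$ if the delay measure vanishes on $(-\tau,0]$.
\end{proposition}

\begin{proof}
Put
\begin{equation}\label{bw}
b_w(\la)=\frac{a(\la)-w}{\alpha e^{-\la\tau}-w}=1+\frac{\hat\ell(\la)}{\alpha e^{-\la\tau}-w}.
\end{equation}
On the line $\re\la=\si$, the function $b_0$ tends to $1$ at infinity, so it stays at a positive distance from $(-\infty,0]$. The same is then true of $b_w$ for small $w\in(0,\alpha e^{-\si\tau})$. On the lines $\im\la=\pm R_n$ we have $|\alpha e^{-\la\tau}-w|\ge w$. Hence $b_w$ omits $(-\infty,0]$ on the boundary of the rectangle $\si<\re\la<R_n$, $|\im\la|<R_n$, for large $n$. By the argument principle, $a-w$ has $2n+1$ zeros in this rectangle, which lies in $\Omega$.

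If the delay measure vanishes on $(-\tau,0]$, then $\ell=0$ on $(0,\tau)$. Thus $|e^{\la\tau}\hat\ell(\la)|\le\|\ell\|_\infty/\re\la$ for $\re\la>0$, and any large $\si$ will do.
\end{proof}

\begin{remark}
Corollary \ref{cor-nodelay} does not extend to all $K$. Take edges $0,1,2,\dots$ with unit velocity, no absorption and no delay, where the edge $k+1$ flows into the edge $k$ and the edge $0$ ends at a sink. For $K=(2^{-k})_{k\ge0}$, conditions (C1) and (C2) hold and $Z=\emptyset$. However, $\B K=K/2$, so \eqref{kalman} fails and the system is not controllable.
\end{remark}

\section{Approximate controllability of air traffic flow models}\label{S5}

We take constant velocities $c_j=1/\tau_j$, no absorption, and an airborne delay $r>0$ with real gains $\gamma_j$, that is, $\eta_j=\gamma_j\tau_j\delta_{-r}$. Then
\begin{equation}\label{atfm}
a_j(\la)=e^{-\la\tau_j}+\gamma_je^{-\la r}\,\frac{1-e^{-\la\tau_j}}{\la}.
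\end{equation}
The Eulerian model of \cite[Section 5]{EHR}, with allocation matrix $\B$, is the case $\gamma_j=c_j$. We first show that both signs of the index occur.

\begin{theorem}
Let $\tau_j=1$ and $\gamma_j=\gamma$ for all $j$.
\begin{enumerate}
\item[(i)] If $r\ge1$ or $0\le\gamma\le1$, then $\nu\ge0$. For every graph and every $K$, controllability is equivalent to \eqref{kalman}.
\item[(ii)] If $\gamma=200$ and $r\le10^{-4}$, then $\nu<0$. No infinite network is controllable with a finitely supported $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm-kalman} it suffices to find the sign of $\nu$.

(i) The case $r\ge1$ is contained in Proposition \ref{prop-index}. Let $r<1$ and $0\le\gamma\le1$. We apply the same proposition with $\si=1$. For $\re\la\ge1$ we have $|a(\la)|\le e^{-1}+e^{-r}(1-e^{-1})<1$. Moreover,
\[
e^\la a(\la)=1+\gamma J(\la),\qquad J(\la)=e^{-\la r}\frac{e^\la-1}{\la}=e^{\la(1/2-r)}\int_{-1/2}^{1/2}e^{\la s}\,ds .
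\]
Let $\la=1+i\omega$. If $|\omega|\ge4$, then $|J|\le(e+1)/\sqrt{17}<1$. If $|\omega|\le4$, the last integral has real part
\[
2\int_0^{1/2}\cosh s\,\cos\omega s\,ds\ge\tfrac12\sin2-\big(2\sinh\tfrac12-1\big)>0.4,
\]
and its imaginary part has modulus at most $2(\cosh\frac12-1)<0.3$. So $J$ has an argument of modulus at most $2+\pi/4<\pi$. In both cases $1+\gamma J\notin(-\infty,0]$.

(ii) On the line $\re\la=-1000$ we have $|\hat\ell(\la)|<\frac14|e^{-\la}|$. Hence $|a|>1$ there, and $\Omega$ lies to the right of this line. As in the proof of Proposition \ref{prop-index}, for large $n$ the equation $a=1/2$ has exactly $2n+1$ solutions with $\re\la>-1000$ and $|\im\la|<R_n$.

On the circle $|\la-2\pi i|=1$ we have $|e^{-\la}|\le e$ and $|1-e^{-\la}|\ge3-e$, so that
\[
|\hat\ell(\la)|\ge200\,e^{-r}(3-e)/(2\pi+1)>7 .
\]
Thus $|a|>1$ on this circle, and the disc it bounds does not meet $\Omega$. Since $\hat\ell(2\pi i)=0$, Rouch\'e's theorem shows that this disc contains a solution of $a=1/2$. Hence $\nu\le-1$.
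\end{proof}

In case (ii), a single ray controlled at its first edge satisfies \eqref{kalman} and (C1)--(C3), and each of its finite initial segments is controllable. Nevertheless the ray is not controllable.

We next show that condition \eqref{sparse} is sharp. Consider a cycle with two edges, and a control that transfers traffic from one edge to the other:
\[
\B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad K=\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Without delays the total mass stays zero, so this system is not controllable. Let $\delta$ be the largest number of which $\tau_1$ and $\tau_2$ are integer multiples, with $\delta=0$ if $\tau_1/\tau_2$ is irrational.

\begin{theorem}\label{thm-cycle}
Let $\gamma_1,\gamma_2\ne0$ on this cycle. Then {\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold.
\begin{enumerate}
\item[(i)] If $\gamma_1\ne\gamma_2$, then $\mathfrak d=\delta$. The system is controllable if $r>\delta$, and it is not controllable if $r<\delta$.
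\item[(ii)] If $\gamma_1=\gamma_2$ and $\delta=0$, then $\mathfrak d=r$ and the system is not controllable.
\end{enumerate}
\end{theorem}

\begin{proof}
The three conditions hold because $\supp K=\M=\E$ and $\B$ is invertible. The maximal minors of $P$ are $1-a_1a_2$, $a_1-1$ and $a_2-1$. So $Z$, with the multiplicities $m$, consists of the common zeros of
\[
1-a_j(\la)=\frac{1-e^{-\la\tau_j}}{\la}\,\big(\la-\gamma_je^{-\la r}\big),\qquad j=1,2 .
\]
By Lemma \ref{lem-dual}, a row $g\in X'$ is an annihilator if and only if $\hat g_j=(1-a_j)H$ for $j=1,2$, with the same function $H$.

(i) The functions $\la-\gamma_je^{-\la r}$ have no common zero, and each has at most two zeros on the imaginary axis. Hence, up to finitely many points, $Z=(2\pi i/\delta)\Z$ with $m=1$ if $\delta>0$, and $Z$ is finite if $\delta=0$. So $\mathfrak d=\delta$, and Theorem \ref{thm-hautus} applies if $r>\delta$.

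If $r<\delta$, choose a nonzero $\psi\in C_c^\infty(0,\delta-r)$ and put $H=\la\hat\psi/(1-e^{-\la\delta})$. Then
\[
(1-a_j)H=\hat\psi(\la)\,\big(\la-\gamma_je^{-\la r}\big)\sum_{k=0}^{\tau_j/\delta-1}e^{-\la k\delta}
\]
is the transform of a nonzero smooth function supported in $[0,\tau_j]$. This gives a nonzero annihilator.

(ii) Here $Z$ is the zero set of $\la-\gamma_1e^{-\la r}$, with its multiplicities. Theorem \ref{titch}, applied to $1-a_1$ and to $(1-e^{-\la\tau_1})/\la$, gives $\mathfrak d=(\tau_1+r)-\tau_1=r$. The choice $H=1/(\la-\gamma_1e^{-\la r})$ yields the annihilator $g_j=\mathbf 1_{(0,\tau_j)}$.
\end{proof}

\section{Conclusion}
The rank condition \eqref{kalman-la} does not characterize the approximate controllability of $\mathsf{(vdp)}$. For controls acting on finitely many edges, we have found necessary and sufficient conditions on finite and infinite graphs in two cases: different edges without delays, and identical edges with an arbitrary delay. For different edges with finitely many delays, the Hautus test with the delays counted as inputs is exact under the sharp bound \eqref{sparse}. We have no general criterion for different edges when \eqref{sparse} fails, when $K$ has infinite support, or, beyond Proposition \ref{prop-rays}, when infinitely many edges are delayed. For identical edges, the only remaining case is that of $\nu<0$ and $K$ of infinite support.

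\section{Appendix}

We prove Lemmas \ref{lem-index} and \ref{lem-ray}. Recall that $\ell$ is bounded and has compact support in $\R_+$. Hence $\hat\ell$ is square integrable on vertical lines, and $\hat\ell$ and $\hat\ell'$ tend to zero as $|\la|\to\infty$ in every half-plane $\re\la\ge\si$.

\begin{proof}[Proof of Lemma \ref{lem-index}]
\emph{Step 1.} Fix $\si$. At points with $\re\la\ge\si$, $|a(\la)|=1$ and $|\im\la|$ large, the number
\[
a'/a=-\tau+(\tau\hat\ell+\hat\ell')/a
\]
has negative real part. So $|a|$ has a negative derivative in the direction of increasing $\re\la$ at these points. Consequently, if $|a(\la)|<1$, $\re\la\ge\si$ and $|\im\la|$ is large, then $|a|<1$ on the whole half-line $\la+\R_+$, and $\la\in\Omega$. Since $\Omega$ contains the half-plane $\re\la>\si_0$, the first assertion follows.

\emph{Step 2: a curve to the left of $\Omega$.} Define $\si_1$ by $\alpha e^{-\si_1\tau}=4$. Choose $L>2$ larger than the supremum of $|a|$ on $\re\la\ge\si_1$. The open set $U=\{|a|>L\}$ lies in the half-plane $\re\la<\si_1$.

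This set is connected. Indeed, suppose that $U_1$ and $U_2$ are different components. Let $v_i=\log(|a|/L)$ on $U_i$ and $v_i=0$ elsewhere, and let $v_3=\max(\re\la-\si_1,0)$. These functions are subharmonic and $O(|\la|)$, which contradicts Theorem \ref{dca}.

If $\alpha e^{-\si\tau}>L$, then $U$ contains an upper and a lower half-line of the line $\re\la=\si$. Joining them inside $U$, we obtain a simple polygonal line $\Gamma\subset U$ that coincides with this vertical line outside a bounded set. We orient $\Gamma$ downwards. Let $D_+$ be the component of $\C\setminus\Gamma$ that contains the half-plane $\re\la\ge\si_1$, and let $D_-$ be the other one. Then $\Gamma$ is the positively oriented boundary of $D_+$. The set $D_+$ lies in a right half-plane, and it contains $\Omega$ because $|a|>1$ on $\Gamma$.

By Step 1, the set $O=(D_+\cap\{|a|<1\})\setminus\Omega$ is bounded. It is a union of components of $\{|a|<1\}$. Each of them is mapped properly onto $\D$ and thus contains a zero of $a$, so there are only finitely many. It follows that the number $d$ of solutions of $a(\la)=w$ in $O$ is the same for all $w\in\D$. The monic polynomial $Q_w$ of degree $d$ that has these solutions as its zeros has coefficients which are bounded and holomorphic in $w\in\D$.

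\emph{Step 3: counting.} For $|w|<2$, the function $b_w$ of \eqref{bw} has neither zeros nor poles on $\Gamma$, and it tends to $1$ at both ends, uniformly in $w$. The increment of its argument along $\Gamma$ is therefore $2\pi\kappa$, with an integer $\kappa$ independent of $w$.

Fix $w\in(0,1)$. In $D_+$, the function $b_w$ tends to $1$ uniformly on the lines $\im\la=\pm R_n$ as $n\to\infty$, and also as $\re\la\to+\infty$. The denominator $\alpha e^{-\la\tau}-w$ has $2n+1$ zeros in $D_+\cap\{|\im\la|<R_n\}$. By the argument principle, $a-w$ has $2n+1+\kappa$ zeros there if $n$ is large. Exactly $d$ of them lie outside $\Omega$. This proves \eqref{index} with $\nu=\kappa-d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-ray}]
We keep the above notation and number the edges of the ray by $k\ge0$. Then $(I-\A_\la)^{-1}e_0=(a(\la)^k)_{k\ge0}$. By Lemma \ref{lem-dual} it suffices to find uniformly bounded functions $g_k$ on $(0,\tau)$, not all zero, such that
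\begin{equation}\label{null}
\sum_{k\ge0}\hat g_k(\la)\,a(\la)^k=0,\qquad\re\la>\si_0 .
\end{equation}
We obtain them from a scalar Wiener--Hopf factorization of $b_w$ along $\Gamma$, see \cite{Ga}. All estimates below are uniform in $w\in\D$.

\emph{Step 1: factorization.} Fix $\la_\pm\in D_\pm$. The argument of $(\la-\la_+)/(\la-\la_-)$ increases by $2\pi$ along $\Gamma$. Hence we can write
\[
b_w(\la)=\Big(\frac{\la-\la_+}{\la-\la_-}\Big)^{\kappa}e^{\vartheta_w(\la)},\qquad\la\in\Gamma,
\]
where $\vartheta_w$ is continuous, tends to $0$ at both ends of $\Gamma$, and is holomorphic in $w$. On $\Gamma$ the functions $a$, $a'$ and $e^{-\la\tau}$ are bounded, $|a-w|\ge1$, and $|\alpha e^{-\la\tau}-w|\ge3$. So $\vartheta_w$ is uniformly Lipschitz. It is bounded in $L^2(\Gamma)$, because $\vartheta_w=O(|\hat\ell(\la)|+1/|\la|)$ at infinity. Put
\[
C_\pm(\la,w)=\frac1{2\pi i}\int_\Gamma\frac{\vartheta_w(\zeta)}{\zeta-\la}\,d\zeta,\qquad\la\in D_\pm .
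\]
These functions are holomorphic in $(\la,w)$. They are bounded: use the $L^2$ bound where $|\zeta-\la|>1$ and the Lipschitz bound where $|\zeta-\la|\le1$. By the Plemelj formulas they extend continuously to $\Gamma$, where $C_+-C_-=\vartheta_w$. Therefore the two expressions
\[
S(\la,w)=\begin{cases}(a(\la)-w)\,(\la-\la_-)^\kappa\,e^{-C_+(\la,w)},&\la\in D_+,\\[1mm]
(\alpha e^{-\la\tau}-w)\,(\la-\la_+)^\kappa\,e^{-C_-(\la,w)},&\la\in D_-,\end{cases}
\]
agree on $\Gamma$. By Morera's theorem they define an entire function of $\la$. Its zeros in $D_+$ are those of $a-w$. Hence
\[
G(\la,w)=S(\la,w)/Q_w(\la)
\]
is entire in $\la$ and not identically zero. The zeros of $Q_w$ lie outside $\Omega$, so
\begin{equation}\label{Gzero}
G(\la,a(\la))=0,\qquad\la\in\Omega .
\end{equation}

\emph{Step 2: estimates.} Since $\kappa-d=\nu\le-1$, there are constants $C$ and $\rho$ such that
\[
|G(\la,w)|\le C|\la|^{\nu}\big(1+|e^{-\la\tau}|\big)\qquad\text{for }|\la|\ge\rho .
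\]
By the Paley--Wiener theorem, $G(\cdot,w)$ is the Laplace transform of a function $g(\cdot,w)\in L^2(0,\tau)$. We claim that $g$ is bounded on $(0,\tau)\times\D$.

Let $\Lambda$ be a vertical line strictly to the left of $\overline{D_+}$ and of the disc $|\la|\le\rho$. If $\nu\le-2$, then $G(\cdot,w)$ is bounded in $L^1(\Lambda)$, and the claim follows by Fourier inversion.

Let $\nu=-1$. The function $C_-(\cdot,w)$ is bounded in $L^2(\Lambda)$. Indeed, the two vertical half-lines of $\Gamma$ contribute the Cauchy integral of an $L^2$ function on a line, and the rest of $\Gamma$ contributes $O(1/|\la|)$. Consequently
\[
G(\la,w)-\frac{\alpha e^{-\la\tau}-w}{\la-\la_+}=O\Big(\frac{|C_-(\la,w)|}{|\la|}+\frac1{|\la|^2}\Big)
\]
is bounded in $L^1(\Lambda)$. On $\Lambda$, the function $1/(\la-\la_+)$ is the two-sided Laplace transform of $-e^{\la_+t}\mathbf 1_{\{t<0\}}$. So the subtracted term is the transform of a function that is bounded on $(0,\tau)$. The claim follows again by Fourier inversion.

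\emph{Step 3: conclusion.} The map $w\mapsto g(\cdot,w)\in L^2(0,\tau)$ is bounded. Its pairings with the functions $e^{-\la s}$, $\re\la>\si_0$, are holomorphic, and these functions span a dense subspace. Hence the map is holomorphic in $\D$, and we can write
\[
g(\cdot,w)=\sum_{k\ge0}g_kw^k .
\]
Cauchy's formula on circles of radius tending to $1$ gives $\sup_k\|g_k\|_\infty<\infty$. The $g_k$ are not all zero, and \eqref{null} follows from \eqref{Gzero}.
\end{proof}

\end{document}
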